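\documentclass[11pt]{article}
\usepackage[total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\msdp}{\mu_{\mathrm{SDP}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}

\title{SDP-quality bounds from quadratic cuts without strict feasibility:
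sharp rates for mixed-integer quadratic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study relaxations of equality-constrained mixed-integer quadratic programs
by quadratic cuts. Nohra, Raghunathan and Sahinidis proved that these cuts
reproduce a semidefinite programming (SDP) bound when a penalty parameter
$\alpha$ is infinite and a reduced SDP is strictly feasible. We remove the
strict feasibility assumption and determine the exact worst-case rate for
finite $\alpha$. Suppose that there are $n$ variables and $m$ independent
equalities, with $0<m<n$, and let $s=\min\{m,n-m-1\}$. Whenever the SDP is
feasible, a single cut comes within $\eps$ of its value, with
$\alpha=O(\eps^{-(2^{s+1}-1)})$ and a diagonal perturbation of size
$O(\eps^{-(2^s-1)})$. Both exponents are optimal for every $n$ and $m$, even if
infinitely many cuts are allowed. The proof rests on an error bound for the SDP
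with the optimal H\"older exponent $2^{-s}$. It holds for any mixture of
continuous, binary, general integer and semicontinuous bounded variables.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns lower bounds for the problem
\begin{equation}
\label{eq:miqp}
\begin{array}{cl}
\displaystyle\min_{x\in\R^n} & x^TQx+q^Tx\\
\text{s.t.} & Ax=b\\
& x_i\in S_i,\quad i\in[n]:=\{1,\dots,n\}.
\end{array}
\end{equation}
Here $Q$ is an arbitrary symmetric matrix, $A\in\R^{m\times n}$ has rank $m$,
and each $S_i$ is a finite union of compact intervals, some of which may be
points. We put $L_i=\min S_i$ and $U_i=\max S_i$. Constants are not counted as
variables, so $L_i<U_i$.

A classical way to bound \eqref{eq:miqp} is to convexify the objective by
perturbing the diagonal of $Q$. For binary problems, Lagrangian duality links
the best such perturbations to semidefinite programming (SDP)
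relaxations~\cite{prw,fr}, and this link is the basis of quadratic convex
reformulation~\cite{bep}. For general sets $S_i$, Dong~\cite{dong} used all
convexifying perturbations at once, as quadratic cuts in a semi-infinite convex
program (SICP), and recovered an SDP bound of the type studied by Buchheim and
Wiegele~\cite{bw}.

Nohra, Raghunathan and Sahinidis~\cite{nrs} enlarged this family of cuts. They
admit every $d\in\R^n$ for which $Q+\diag(d)+\alpha A^TA\succeq0$, where
$\alpha\ge0$ is a parameter. Let $\mu_\alpha$ be the resulting bound, and let
$\msdp$ be the value of the SDP relaxation that includes the lifted equation
$\|Ax-b\|^2=0$. Their Theorem~1 states that $\mu_\infty=\msdp$ if this SDP
becomes strictly feasible when it is restricted to the nullspace of $A$. Their
sufficient condition for this hypothesis excludes binary variables. Moreover,
their implementation in BARON works with a finite $\alpha$ and finitely many
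cuts, and the theorem does not say how much is lost in this way. Convergence of
a related penalized conic relaxation as the penalty grows was shown by Kim,
Kojima and Toh~\cite{kkt}. For binary problems, Hu and Xu~\cite{hx} recently
built convex reformulations from the reduced SDP. Their guarantee that the SDP
value is attained again assumes Slater's condition.

Without strict feasibility, the standard tool is Sturm's error
bound~\cite{sturm}. It has H\"older exponent $2^{-k}$, where the singularity
degree $k$ is the number of facial reduction steps~\cite{borwein} that the SDP
requires. The closest result to ours is due to Hu~\cite{hu}. If all variables
are binary, \eqref{eq:miqp} is feasible and $0<m<n$, he proves that the SDP
considered here has singularity degree at most $\min\{m,n-m\}$, and that this
degree is attained. This gives the exponent $2^{-\min\{m,n-m\}}$. However, the
singularity degree only bounds the true exponent from one side.

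We determine how well quadratic cuts approximate $\msdp$ in the worst case. Let
$\sigma$ be the dimension of the affine hull of the feasible set of
\eqref{eq:miqp}, with $\sigma=-1$ if this set is empty, and define
\begin{equation}
\label{eq:s}
s:=\max\bigl\{0,\ \min\{m,\ n-m-\max\{1,\sigma\}\}\bigr\}.
\end{equation}
For $m<n$ we always have $s\le\min\{m,n-m-1\}$. As a preliminary step, we show
that $\mu_\infty=\msdp$ for every instance (Theorem~\ref{thm:equiv}). This step
needs only standard conic duality. The substance of the paper lies in three
quantitative results.

The first is an error bound with exponent $2^{-s}$ for the SDP
(Theorem~\ref{thm:eb}). It holds for arbitrary sets $S_i$, and it requires only
that the SDP, rather than \eqref{eq:miqp}, be feasible. For feasible binary
problems with $m<n\le2m$, its exponent is strictly larger than the one obtained
from~\cite{hu,sturm}.

The second, which is our main result, is a version of Theorem~1 of~\cite{nrs}
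for finite $\alpha$ and a single cut (Theorem~\ref{thm:main}). Whenever the SDP
is feasible, one perturbation $d$ gives a bound of at least $\msdp-\eps$, with
\begin{equation}
\label{eq:rates}
\alpha=O\bigl(\eps^{-(2^{s+1}-1)}\bigr)
\qquad\text{and}\qquad
\|d\|_\infty=O\bigl(\eps^{-(2^{s}-1)}\bigr).
\end{equation}
In particular, $\msdp-\mu_\alpha=O(\alpha^{-1/(2^{s+1}-1)})$. The rate improves
to $O(1/\alpha)$ under the hypothesis of~\cite{nrs}, for all continuous
problems, and for binary problems with cardinality or assignment constraints.

The third is that these exponents are optimal for all $m\ge1$, $\sigma\ge1$ and
$n\ge m+\sigma$, regardless of the number of cuts (Theorem~\ref{thm:sharp}).
Our instances use repeated squaring, an idea that appears in the examples of
Sturm~\cite{sturm}, O'Donnell~\cite{od}, and Raghavendra and Weitz~\cite{rw}.
In those examples the squaring is imposed by quadratic constraints. In ours,
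each squaring comes from one linear equation and two new binary variables.

Section~\ref{sec:relax} defines the relaxations and proves their equivalence.
The error bound is the subject of \S\ref{sec:error}. We derive
\eqref{eq:rates} in \S\ref{sec:rates}, give the matching instances in
\S\ref{sec:sharp}, and conclude in \S\ref{sec:concl}.

We write $\Sy^n$ for the symmetric matrices of order $n$, with inner product
$\langle M,N\rangle=\tr(MN)$, and $\one$ for the all-ones vector. Unmarked
norms and distances are Euclidean or Frobenius. The operator $\diag$ maps a
vector to a diagonal matrix and a matrix to its diagonal. A symmetric matrix
$G$ is identified with the quadratic form $G(\xi)=\xi^TG\xi$. For a subspace
$V$, the space of symmetric matrices with range in $V$ is $\Sy(V)$. We often
use the following fact: if a quadratic form is nonnegative on $V$, then its
zeros in $V$ form a subspace, which is orthogonal to $V$ with respect to the
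associated bilinear form.

\section{Semi-infinite and semidefinite relaxations}
\label{sec:relax}

\subsection{Relaxations defined by quadratic cuts}

We first recall the constructions of~\cite{dong,nrs}. Let
$\cC_i=\{(t,t^2):t\in S_i\}$ and
\[
\cF=\{(x,y)\in\R^n\times\R^n:\ Ax=b,\ (x_i,y_i)\in\conv(\cC_i),\ i\in[n]\}.
\]
For $0\le\alpha<\infty$, define
\begin{align*}
\cD_\alpha&=\{d\in\R^n:\ Q+\diag(d)+\alpha A^TA\succeq0\},\\
\cD_\infty&=\{d\in\R^n:\ w^T(Q+\diag(d))w\ge0\ \text{ for all }w\in\ker A\}.
\end{align*}
The sets $\cD_\alpha$ increase with $\alpha$ and lie in $\cD_\infty$. Each
nonempty $\cD\subseteq\cD_\infty$ gives a convex relaxation of
\eqref{eq:miqp}:
\begin{equation}
\label{eq:sicp}
\begin{array}{rl}
\mu(\cD):=\displaystyle\min_{(x,y)\in\cF,\ v} & v+q^Tx\\
\text{s.t.} & v\ge x^T(Q+\diag(d))x-d^Ty,\quad d\in\cD.
\end{array}
\end{equation}
We abbreviate $\mu_\alpha=\mu(\cD_\alpha)$ and $\mu(d)=\mu(\{d\})$. Thus
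$\mu(d)$ is the minimum over $\cF$ of
\[
f_d(x,y):=x^T(Q+\diag(d))x+q^Tx-d^Ty .
\]
The SDP relaxation is
\begin{equation}
\label{eq:sdp}
\begin{array}{rl}
\msdp:=\displaystyle\min_{(x,y)\in\cF,\ X} & \langle Q,X\rangle+q^Tx\\
\text{s.t.} & X\succeq xx^T,\quad \diag(X)=y\\
& \langle A^TA,X\rangle-2b^TAx+b^Tb=0.
\end{array}
\end{equation}
Infeasible problems have value $+\infty$. The two relaxations are connected by
the identity
\begin{equation}
\label{eq:id}
\langle Q,X\rangle+q^Tx+d^T(\diag(X)-y)
=f_d(x,y)+\langle Q+\diag(d),\,X-xx^T\rangle .
\end{equation}

\subsection{Equivalence without strict feasibility}

The proof in~\cite{nrs} applies Slater's condition to a reduced form of
\eqref{eq:sdp}. If one fixes $(x,y)$ and applies it to the problem in $d$
instead, the condition always holds.

\begin{theorem}
\label{thm:equiv}
The following statements hold for every instance of \eqref{eq:miqp}.
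\begin{enumerate}[(i)]
\item A point $(x,y,v)$ is feasible in \eqref{eq:sicp} with $\cD=\cD_\infty$ if
and only if $v\ge\langle Q,X\rangle$ for some $X$ such that $(x,y,X)$ is
feasible in \eqref{eq:sdp}. In particular, $\mu_\infty=\msdp$.
\item For $0\le\alpha<\infty$, the value $\mu_\alpha$ is the minimum of
\[
\langle Q,X\rangle+q^Tx+\alpha\langle A^TA,X-xx^T\rangle
\]
subject to $(x,y)\in\cF$, $X\succeq xx^T$ and $\diag(X)=y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $(x,y)\in\cF$ and put $\eta_i=y_i-x_i^2$. The cuts in \eqref{eq:sicp} say
that $v\ge x^TQx+\sup_{d\in\cD}(-\eta^Td)$.

Let the columns of $Z$ be an orthonormal basis of $\ker A$. The inequality
$Z^T(Q+\diag(d))Z\succeq0$, which defines $\cD_\infty$, holds strictly when $d$
is a large multiple of $\one$. Conic duality therefore gives
\[
\sup_{d\in\cD_\infty}(-\eta^Td)
=\min\{\langle Q,ZWZ^T\rangle:\ W\succeq0,\ \diag(ZWZ^T)=\eta\},
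\]
where the minimum is attained if the supremum is finite, and the problem on the
right is infeasible otherwise. (If $m=n$, read $ZWZ^T=0$.) Since $Ax=b$, the
last constraint of \eqref{eq:sdp} is $\langle A^TA,X-xx^T\rangle=0$. Hence the
matrices $X$ that are feasible together with $(x,y)$ are exactly the matrices
$xx^T+ZWZ^T$ with $W$ as above. This proves (i). In the same way,
\[
\sup_{d\in\cD_\alpha}(-\eta^Td)
=\min\{\langle Q+\alpha A^TA,W\rangle:\ W\in\Sy^n,\ W\succeq0,\ \diag(W)=\eta\},
\]
and the substitution $X=xx^T+W$ proves (ii).
\end{proof}

Consequently, $\mu(d)\le\mu_\alpha\le\msdp$ for all $d\in\cD_\alpha$. The rest
of the paper estimates the slack in these inequalities.

\section{Error analysis of the semidefinite relaxation}
\label{sec:error}

Throughout this section, we assume that \eqref{eq:sdp} is feasible.

\subsection{A homogeneous description of the feasible set}

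A \emph{gap} of $S_i$ is a connected component $(a,a')$ of
$[L_i,U_i]\setminus S_i$. As in~\cite{bw,dong}, the set $\conv(\cC_i)$ consists
of the points $(t,y)$ with
\begin{equation}
\label{eq:hull}
y\ge t^2,\qquad y\le(L_i+U_i)t-L_iU_i,\qquad
y\ge(a+a')t-aa'\ \text{ for all gaps }(a,a').
\end{equation}
Indeed, these convex inequalities hold on $\cC_i$. Conversely, they force
$t\in[L_i,U_i]$, and they place $(t,y)$ below the chord over $[L_i,U_i]$ and
above either a point of $\cC_i$ or the chord over a gap.

Index the coordinates of $\xi\in\R^{n+1}$ by $0,\dots,n$. Let $\cG_i$ consist
of the quadratic forms
\[
(\xi_i-L_i\xi_0)(\xi_i-U_i\xi_0)
\qquad\text{and}\qquad
-(\xi_i-a\xi_0)(\xi_i-a'\xi_0)\ \text{ for all gaps }(a,a'),
\]
and let $\cG=\bigcup_i\cG_i$. Setting $\xi_0=1$ and $\xi_i=t$ in $G\in\cG_i$
gives a polynomial $g(t)$. It has two distinct roots, both in $S_i$, and it is
nonpositive on $S_i$.

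Let $B=[\,-b\ \ A\,]$ and $V_0=\ker B$, so that $V_0$ has codimension $m$. For
\begin{equation}
\label{eq:Y}
Y=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0,
\end{equation}
the last constraint of \eqref{eq:sdp} reads $\langle B^TB,Y\rangle=0$. This is
equivalent to $Y\in\Sy(V_0)$, and it implies $Ax=b$. By \eqref{eq:hull}, we may
thus identify the feasible set of \eqref{eq:sdp} with the compact set
\[
\cY=\{Y\in\Sy(V_0):\ Y\succeq0,\ Y_{00}=1,\
\langle G,Y\rangle\le0\ \text{ for all }G\in\cG\}.
\]
We call $G\in\cG$ \emph{tight} if $\langle G,Y\rangle=0$ for all $Y\in\cY$. The
next proposition will allow us to work with only one tight form per variable.

\begin{proposition}
\label{prop:pair}
If $G$ and $\hat G$ are distinct tight members of $\cG_i$, then
$G+\kappa\hat G\preceq0$ for some $\kappa>0$.
\end{proposition}

\begin{proof}
Let $a<a'$ and $\hat a<\hat a'$ be the roots of the corresponding polynomials
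$g$ and $\hat g$. If the two pairs coincide, then $\hat G=-G$ and we take
$\kappa=1$. Suppose that they differ. Choose $Y\in\cY$ and put $p=Y_{0i}$.
Tightness gives
\begin{equation}
\label{eq:products}
(p-a)(a'-p)=Y_{ii}-p^2=(p-\hat a)(\hat a'-p).
\end{equation}
Since $Y_{ii}\ge p^2$, the point $p$ lies in both $[a,a']$ and
$[\hat a,\hat a']$. If both intervals come from gaps, their interiors are
disjoint, so $p$ is a common endpoint. Otherwise, one interval strictly
contains the other. Each of its two factors in \eqref{eq:products} is then at
least the corresponding factor of the smaller interval, and one is strictly
larger. The products can be equal only if both vanish. In either case, $p$ is a
common root of $g$ and $\hat g$.

As $g$ and $\hat g$ are not proportional, they span the polynomials of degree
at most two that vanish at $p$. Hence
$-(t-p)^2=\kappa_1g(t)+\kappa_2\hat g(t)$ for some $\kappa_1,\kappa_2$. The
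second root of $g$ belongs to $S_i$ and is not a root of $\hat g$, so $\hat g$
is negative there. Evaluation at this root shows that $\kappa_2>0$. By
symmetry, $\kappa_1>0$. Homogenizing, we obtain
$\kappa_1G+\kappa_2\hat G=-(\xi_i-p\xi_0)^2$, which proves the claim.
\end{proof}

\subsection{Chains of diagonal quadratic forms}

The bound in terms of $m$ comes from the following statement of linear algebra.

\begin{proposition}
\label{prop:diag}
Let $V_0$ be any subspace of $\R^N$ of codimension $m$, and let
$F_1,\dots,F_k$ be diagonal quadratic forms. For $j\in[k]$, suppose that $F_j$
is nonnegative and not identically zero on $V_{j-1}$, and let
$V_j=\{\zeta\in V_{j-1}:F_j(\zeta)=0\}$. Assume that no coordinate with a
nonzero coefficient in some $F_j$ vanishes identically on $V_k$. Then $k\le m$.
\end{proposition}

\begin{proof}
A \emph{cover} of a subspace $V$ is a partition of $[N]$ into blocks
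$T_1,\dots,T_p$, together with nonzero subspaces $E_l\subseteq\R^{T_l}$, such
that $V\subseteq E:=E_1\oplus\dots\oplus E_p$. Its \emph{weight} is the
nonnegative integer
\[
(\dim E-\dim V)+\sum_{l=1}^p(\dim E_l-1).
\]
The partition into singletons gives a cover of $V_0$ of weight $m$. It
therefore suffices to turn a cover of $V_{j-1}$ into a cover of $V_j$ of
smaller weight.

Since $F:=F_j$ is diagonal, the spaces $E_l$ are mutually $F$-orthogonal.
Number them so that $F$ is not identically zero on any of $E_1,\dots,E_h$ and
vanishes on the others. We have $h\ge1$, because $F$ does not vanish on
$V_{j-1}$. Put $E_*=E_1\oplus\dots\oplus E_h$ and $e=\dim E_*$, and let
$\pi:E\to E_*$ be the coordinate projection. Then $F=F\circ\pi$ on $E$. Define
\[
P=\pi(V_{j-1}),\qquad K=\{\zeta\in P:\ F(\zeta)=0\}.
\]
The form $F$ is nonnegative on $P$, so $K$ is a subspace that is $F$-orthogonal
to $P$. Moreover, $V_j=V_{j-1}\cap\pi^{-1}(K)$. It follows that $\pi(V_j)=K$
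and
\begin{equation}
\label{eq:drop}
\dim V_{j-1}-\dim V_j=\dim P-\dim K .
\end{equation}
The restriction of $F$ to $E_*$ has rank at least $h$, so its radical has
dimension at most $e-h$. The $F$-orthogonal complement of $P$ in $E_*$ thus has
dimension at most $(e-\dim P)+(e-h)$. This complement contains $K$, and
therefore
\begin{equation}
\label{eq:orth}
\dim K+\dim P\le2e-h .
\end{equation}

Now merge $T_1,\dots,T_h$ into one block, assign the space $K$ to it, and keep
the other blocks. Some coordinate in $T_1$ has a nonzero coefficient in $F$. By
assumption it does not vanish on $V_k\subseteq V_j$, so $K\ne\{0\}$. We have
thus obtained a cover of $V_j$. By \eqref{eq:drop}, the weight changes by
\[
(\dim K-e)+(\dim P-\dim K)+\bigl((\dim K-1)-(e-h)\bigr)
=\dim K+\dim P-2e+h-1 .
\]
By \eqref{eq:orth}, this number is at most $-1$.
\end{proof}

\subsection{A short facial reduction sequence}

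Call a subspace $V\subseteq V_0$ \emph{admissible} if $\cY\subseteq\Sy(V)$.
Call it \emph{terminal} if, in addition, $\dim V\le2$ or some $Y\in\cY$ has
range $V$. For admissible $V$, the set $\cY$ consists of the positive
semidefinite members of the polyhedron
\[
\cP(V)=\{Y\in\Sy(V):\ Y_{00}=1,\ \langle G,Y\rangle\le0\ \text{ for all }G\in\cG\}.
\]
We reach a terminal subspace by facial reduction~\cite{borwein}. As
in~\cite{lmt}, we do not require the polyhedral constraints to hold strictly.
The additional point here is that all the exposing forms can be made diagonal
in one coordinate system.

\begin{proposition}
\label{prop:chain}
For some $k\le s$, there are admissible subspaces
$V_0\supsetneq\dots\supsetneq V_k$ and forms $H_1,\dots,H_k\in\cone(\cG)$ such
that $V_k$ is terminal, each $H_j$ is nonnegative on $V_{j-1}$, and
$V_j=\{\xi\in V_{j-1}:H_j(\xi)=0\}$.
\end{proposition}

\begin{proof}
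Along with the subspaces, we construct sets
$\emptyset=I_0\subseteq I_1\subseteq\dots\subseteq[n]$. When an index $i$
enters these sets, we select a tight form $G_i\in\cG_i$, which is never changed
afterwards. We maintain the following property:
\begin{equation}
\label{eq:inv}
\text{for each $i\in I_j$, the form $-G_i$ agrees on $V_j$ with a member of $\cone(\cG)$.}
\end{equation}
We stop at the first terminal subspace. Suppose that $V=V_{j-1}$ is admissible
but not terminal.

\emph{Step 1: an exposing form.}
The polyhedron $\cP(V)$ meets the positive semidefinite cone of $\Sy(V)$, but
not its interior relative to $\Sy(V)$. By separation, there is a nonzero
$F\succeq0$ in $\Sy(V)$ with $\langle F,Y\rangle\le0$ on $\cP(V)$. By the
affine Farkas lemma, $F$ agrees on $V$ with
$\sum_{G\in\cG}\lambda_GG+\beta\xi_0^2$ for some $\lambda_G\ge0$ and
$\beta\le0$. For each $Y\in\cY$ we have
\[
0\le\langle F,Y\rangle=\sum_{G\in\cG}\lambda_G\langle G,Y\rangle+\beta ,
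\]
and all terms on the right are nonpositive. Hence $\beta=0$, and $\lambda_G>0$
only for tight $G$. The form $\sum_G\lambda_GG$ is nonnegative and not
identically zero on $V$.

\emph{Step 2: one form per variable.}
We modify this sum by means of Proposition~\ref{prop:pair}.
\begin{enumerate}[(a)]
\item If $i\in I_{j-1}$, replace each $G\in\cG_i\setminus\{G_i\}$ that occurs
in the sum by $-\kappa G_i$, where $G+\kappa G_i\preceq0$.
\item If $i\notin I_{j-1}$ and two forms $G,\hat G\in\cG_i$ have positive
coefficients, subtract the largest multiple of $G+\kappa\hat G\preceq0$ that
keeps both coefficients nonnegative. Repeat until at most one member of $\cG_i$
remains. If one remains, select it as $G_i$ and call $i$ \emph{new}.
\end{enumerate}
Let $I_j$ consist of $I_{j-1}$ and the new indices. Each operation adds a
positive semidefinite form. The result,
\[
F_j=\sum_{i\in I_j}\omega_iG_i ,
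\]
is therefore still nonnegative and not identically zero on $V$. We have
$\omega_i>0$ for new $i$, while the other coefficients may have either sign.

Let $V_j\subsetneq V$ be the zero set of $F_j$ in $V$. All the $G_i$ are tight,
so $\langle F_j,Y\rangle=0$ for $Y\in\cY$, and $V_j$ is admissible. By
\eqref{eq:inv} for $j-1$, the form $F_j$ agrees on $V$ with
\[
H_j=H'+\sum_{i\text{ new}}\omega_iG_i\qquad\text{for some }H'\in\cone(\cG).
\]
Since $H_j$ vanishes on $V_j$, for new $i$ the form $-G_i$ agrees on $V_j$ with
$(H_j-\omega_iG_i)/\omega_i\in\cone(\cG)$. For the other indices,
\eqref{eq:inv} is inherited from $V_{j-1}$. This completes the construction of
step $j$.

\emph{Step 3: the number of steps.}
The dimensions decrease, so the process stops after some number $k$ of steps.
We may assume $k\ge1$. For $i\in I_k$, write the roots belonging to $G_i$ as
$c_i\pm\rho_i$, with $\rho_i>0$. Introduce the coordinates
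$\zeta_i=\xi_i-c_i\xi_0$ for $i\in I_k$, and $\zeta_i=\xi_i$ for all other
indices, including $0$. Then
\[
G_i=\pm(\zeta_i^2-\rho_i^2\zeta_0^2),\qquad i\in I_k .
\]
Thus all the $F_j$ are diagonal in $\zeta$, and they involve only the indices
in $I_k\cup\{0\}$. For $Y\in\cY$ we have $\langle\zeta_0^2,Y\rangle=1$, and
tightness gives $\langle\zeta_i^2,Y\rangle=\rho_i^2>0$ for $i\in I_k$. None of
these coordinates vanishes on $\range(Y)\subseteq V_k$.
Proposition~\ref{prop:diag} now yields $k\le m$.

Finally, $\dim V_{k-1}\ge3$ because $V_{k-1}$ is not terminal. The space $V_k$
contains $(1,x)$ for every feasible point $x$ of \eqref{eq:miqp}, so
$\dim V_{k-1}\ge\dim V_k+1\ge\sigma+2$. On the other hand,
$\dim V_{k-1}\le(n-m+1)-(k-1)$. Hence $k\le n-m-\max\{1,\sigma\}$, and
$k\le s$.
\end{proof}

\subsection{The error bound}

We measure infeasibility by the Lipschitz continuous function
\[
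r(Y)=|Y_{00}-1|+\sum_{G\in\cG}\max\{0,\langle G,Y\rangle\}.
\]
We will use Hoffman's theorem~\cite{hoffman}: the distance from a point to the
solution set of a feasible finite system of linear equations and inequalities
is at most a constant times the total violation. The next proposition shows
that no square root is lost on a terminal subspace. This includes the
two-dimensional case, in which facial reduction may still be incomplete.

\begin{proposition}
\label{prop:terminal}
Let $V$ be terminal and let $M>0$. There is a constant $C$ such that
$\dist(Y,\cY)\le C\,r(Y)$ for all $Y\in\Sy(V)$ with $Y\succeq0$ and
$\tr Y\le M$.
\end{proposition}

\begin{proof}
Suppose first that some $Y^\circ\in\cY$ has range $V$, and let $\lambda$ be its
smallest positive eigenvalue. By Hoffman's theorem, there is $Y'\in\cP(V)$ with
$\delta:=\|Y-Y'\|\le C\,r(Y)$. The eigenvalues of $Y'$ are at least $-\delta$.
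Hence $(\lambda Y'+\delta Y^\circ)/(\lambda+\delta)$ belongs to $\cY$. Its
distance from $Y$ is at most $\delta(1+\|Y^\circ-Y\|/\lambda)$, which proves
the claim because $\|Y\|\le M$.

In the remaining case, $\dim V=2$ and every member of $\cY$ has rank one. The
average of two distinct such members would have rank two, so
$\cY=\{\bar\xi\bar\xi^T\}$ for some $\bar\xi=(1,\bar x)$. Choose
$z\in V\setminus\{0\}$ with $z_0=0$. Every $Y\in\Sy(V)$ has a unique
representation
\[
Y=Y_{00}\,\bar\xi\bar\xi^T+t\,(\bar\xi z^T+z\bar\xi^T)+u\,zz^T ,
\]
and $Y\succeq0$ implies $u\ge0$. When $Y_{00}=1$, we have $Y\succeq0$ exactly
if $u\ge t^2$. We claim that
\begin{equation}
\label{eq:poly}
\cP(V)\cap\{u\ge0\}=\cY .
\end{equation}
Suppose that the left side contains a point with $(t,u)\ne(0,0)$. If $u>0$,
then for small $\theta>0$ the point $(\theta t,\theta u)$ lies in $\cP(V)$ and
satisfies $\theta u\ge(\theta t)^2$. It is a second member of $\cY$, a
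contradiction. If $u=0$, then $t\ne0$, and the polynomial $g$ of each
$G\in\cG_i$ satisfies
\[
g(\bar x_i)\le0,\qquad g(\bar x_i)+g'(\bar x_i)\,tz_i\le0 .
\]
The roots of $g$ are simple. Therefore $g(\bar x_i)<0$, or $z_i=0$, or
$g'(\bar x_i)\,tz_i<0$. In each case, $g(\bar x_i+\theta tz_i)\le0$ for small
$\theta>0$. Then $(\bar\xi+\theta tz)(\bar\xi+\theta tz)^T$ is a second member
of $\cY$, which is again a contradiction. This proves \eqref{eq:poly}. Since a
positive semidefinite $Y$ does not violate $u\ge0$, Hoffman's theorem applied
to \eqref{eq:poly} gives the result.
\end{proof}

We now combine the last two propositions with the projection argument of
Sturm~\cite{sturm}.

\begin{theorem}
\label{thm:eb}
Assume that \eqref{eq:sdp} is feasible, and let $s$ be given by \eqref{eq:s}.
There is a constant $C$, depending only on $A$, $b$ and the sets $S_i$, such
that
\begin{equation}
\label{eq:eb}
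\dist(Y,\cY)\le C\bigl(r(Y)+r(Y)^{2^{-s}}\bigr)
\qquad\text{for all }Y\in\Sy(V_0)\text{ with }Y\succeq0 .
\end{equation}
If \eqref{eq:sdp} has a feasible point with $\rank(X-xx^T)=n-m$, then $s$ may
be replaced by $0$.
\end{theorem}

\begin{proof}
The value of $C$ may change from line to line. We have
$(\xi_i-L_i\xi_0)(\xi_i-U_i\xi_0)\ge\frac12\xi_i^2-C\xi_0^2$, and hence
$\|Y\|\le\tr Y\le C(1+r(Y))$. This proves \eqref{eq:eb} when $r(Y)\ge1$. Assume
now that $r(Y)\le1$, so that $\tr Y\le C$.

Take the sequence of Proposition~\ref{prop:chain}. Let $\Pi_j$ be the
orthogonal projector onto $V_j$, and put $Y_j=\Pi_jY\Pi_j$. Then $Y_0=Y$,
$Y_j\succeq0$ and $\tr Y_j\le\tr Y$. For some $\lambda_j>0$, we have
$\Pi_{j-1}H_j\Pi_{j-1}\succeq\lambda_j(\Pi_{j-1}-\Pi_j)$. Since
$H_j\in\cone(\cG)$, it follows that
\[
\delta_j:=\langle\Pi_{j-1}-\Pi_j,Y_{j-1}\rangle
\le\lambda_j^{-1}\langle H_j,Y_{j-1}\rangle\le C\,r(Y_{j-1}).
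\]
Write $Y_{j-1}$ in blocks with respect to $V_j$ and its orthogonal complement
in $V_{j-1}$. The first diagonal block is $Y_j$, and the second has trace
$\delta_j$. By positive semidefiniteness, the off-diagonal block has squared
norm at most $\delta_j\tr Y_j$. Therefore
\[
\|Y_{j-1}-Y_j\|^2\le2\delta_j\tr Y_j+\delta_j^2\le2\delta_j\tr Y
\le C\,r(Y_{j-1}).
\]
As $r$ is Lipschitz continuous and $r(Y)\le1$, induction on $j$ shows that both
$\|Y-Y_j\|$ and $r(Y_j)$ are at most $C\,r(Y)^{2^{-j}}$. Applying
Proposition~\ref{prop:terminal} to $Y_k$, we obtain
\[
\dist(Y,\cY)\le\|Y-Y_k\|+C\,r(Y_k)\le C\,r(Y)^{2^{-k}}\le C\,r(Y)^{2^{-s}} .
\]
If $\rank(X-xx^T)=n-m$ at a feasible point, then the matrix \eqref{eq:Y} has
range $V_0$. In that case $V_0$ is terminal, and we can take $k=0$.
\end{proof}

\section{Approximation of the SDP bound by a single quadratic cut}
\label{sec:rates}

We can now prove the main result. Multiplying $(Q,q,d,\alpha)$ by a positive
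number multiplies all the bounds by that number, so there is no loss in
normalizing the objective.

\begin{theorem}
\label{thm:main}
Assume that \eqref{eq:sdp} is feasible, and let $s$ be given by \eqref{eq:s}.
There is a constant $C>0$, depending only on $A$, $b$ and the sets $S_i$, such
that the following statements hold whenever $\|Q\|\le1$ and $\|q\|\le1$.
\begin{enumerate}[(i)]
\item For every $\eps\in(0,1]$, there are $\alpha\ge0$ and $d\in\cD_\alpha$
with
\[
\mu(d)\ge\msdp-\eps,\qquad
\alpha\le C\eps^{-(2^{s+1}-1)},\qquad
\|d\|_\infty\le C\eps^{-(2^s-1)} .
\]
\item For every $\alpha\ge C$, we have
$0\le\msdp-\mu_\alpha\le(C/\alpha)^{1/(2^{s+1}-1)}$.
\item If $s=0$, then $\mu(d)=\msdp$ for some $d\in\cD_\infty$ with
$\|d\|_\infty\le C$.
\end{enumerate}
If \eqref{eq:sdp} has a feasible point with $\rank(X-xx^T)=n-m$, then $s$ may
be replaced by $0$ throughout.
\end{theorem}

\begin{proof}
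We first find a suitable perturbation in $\cD_\infty$, and then move it into
some $\cD_\alpha$.

Let $\cZ$ be the convex set of pairs $(Y,y)$ such that $Y\in\Sy(V_0)$ has the
form \eqref{eq:Y} and $(x,y)\in\cF$. Thus $\cZ$ is obtained from
\eqref{eq:sdp} by dropping the constraint $\diag(X)=y$. For $(Y,y)\in\cZ$, put
$p=\|\diag(X)-y\|_1$. By \eqref{eq:hull}, we have
$r(Y)\le p\max_i|\cG_i|$. The objective of \eqref{eq:sdp} is $2$-Lipschitz in
$Y$. Theorem~\ref{thm:eb} therefore gives a constant $C_1>0$, independent of
$Q$ and $q$, such that
\begin{equation}
\label{eq:holder}
\langle Q,X\rangle+q^Tx\ge\msdp-C_1\bigl(p+p^{2^{-s}}\bigr)
\qquad\text{on }\cZ .
\end{equation}
Fix $\tau\in(0,1]$. By considering the cases $p\le\tau^{2^s}$ and
$p>\tau^{2^s}$, we see that $p^{2^{-s}}\le\tau+\tau^{1-2^s}p$. With
$R=2C_1\tau^{1-2^s}$, it follows that
\begin{equation}
\label{eq:minimax}
\inf_{(Y,y)\in\cZ}\ \max_{\|d\|_\infty\le R}\
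\bigl\{\langle Q,X\rangle+q^Tx+d^T(\diag(X)-y)\bigr\}\ \ge\ \msdp-C_1\tau .
\end{equation}
The function in braces is affine in each argument, both sets are convex, and
the set of vectors $d$ is compact. By the minimax theorem~\cite{sion}, we may
exchange the infimum and the maximum. The maximum is still attained, by upper
semicontinuity. Let $d^\circ$ attain it.

For $(x,y)\in\cF$ and $w\in\ker A$, the choice $X=xx^T+ww^T$ gives a point of
$\cZ$. By \eqref{eq:id},
\[
f_{d^\circ}(x,y)+w^T(Q+\diag(d^\circ))w\ge\msdp-C_1\tau .
\]
Scaling $w$ shows that $d^\circ\in\cD_\infty$, and taking $w=0$ shows that
$\mu(d^\circ)\ge\msdp-C_1\tau$. If $s=0$, then \eqref{eq:holder} gives
\eqref{eq:minimax} with $R=2C_1$ and without the term $C_1\tau$. Together with
Theorem~\ref{thm:equiv}, this proves (iii).

Now put $d=d^\circ+\tau\one$. On $\cF$ we have
$y_i-x_i^2\le(U_i-L_i)^2/4$. Hence
\[
\mu(d)\ge\msdp-C_2\tau,\qquad
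C_2:=1+C_1+\tfrac14\sum_{i=1}^n(U_i-L_i)^2 .
\]
If $m=0$, then $d\in\cD_0$. Otherwise we use a quantitative form of Finsler's
lemma. Let $\gamma=\lambda_{\min}(AA^T)>0$ and $\beta=1+R$. The spectral norm
of $Q+\diag(d^\circ)$ is at most $\beta$. Write $w\in\R^n$ as $w'+w''$, with
$w'\in\ker A$ and $w''\in\range(A^T)$. Since $d^\circ\in\cD_\infty$,
\[
w^T(Q+\diag(d)+\alpha A^TA)w\ \ge\
\tau\|w'\|^2-2\beta\|w'\|\,\|w''\|+(\alpha\gamma-\beta)\|w''\|^2 .
\]
For $\alpha=(\beta+\beta^2/\tau)/\gamma$, the right side is a square, so
$d\in\cD_\alpha$. Finally, $\beta\le(1+2C_1)\tau^{1-2^s}$, which gives
\[
\|d\|_\infty\le(1+2C_1)\,\tau^{1-2^s},\qquad
\alpha\le2\gamma^{-1}(1+2C_1)^2\,\tau^{1-2^{s+1}} .
\]
The choice $\tau=\eps/C_2$ proves (i). Statement (ii) follows from (i),
Theorem~\ref{thm:equiv} and the monotonicity of $\cD_\alpha$. The last
assertion follows from the last assertion of Theorem~\ref{thm:eb}.
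\end{proof}

The strict feasibility hypothesis of~\cite{nrs} implies the rank condition in
Theorem~\ref{thm:main}. Under that hypothesis, part (iii) recovers Theorem~1
of~\cite{nrs}, and part (ii) adds the rate $O(1/\alpha)$. The same rate holds
for several classes of problems in which strict feasibility can fail.

\begin{proposition}
\label{prop:lp}
Assume that \eqref{eq:sdp} is feasible, and let
$P=\{x:Ax=b,\ L\le x\le U\}$. Define $s'$ by \eqref{eq:s} with $\dim P$ in
place of $n-m$. Then $\msdp-\mu_\alpha=O(\alpha^{-1/(2^{s'+1}-1)})$. In
particular, $\msdp-\mu_\alpha=O(1/\alpha)$ if every vertex of $P$ is feasible
in \eqref{eq:miqp}.
\end{proposition}

\begin{proof}
Let $J$ be the set of indices $i$ such that $x_i=L_i$ on all of $P$ or
$x_i=U_i$ on all of $P$. For $i\in J$, we have $y_i=x_i^2$ on $\cF$. Hence row
and column $i$ of $X-xx^T$ vanish, both in \eqref{eq:sdp} and in
Theorem~\ref{thm:equiv}(ii). Substituting the values of these variables
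therefore leaves $\msdp-\mu_\alpha$ unchanged. If no variable remains, this
difference is zero. Otherwise, delete redundant equalities. This preserves the
SDP value and, by Theorem~\ref{thm:equiv}(ii), does not increase $\mu_\alpha$.

By convexity, $P$ has a point with $L_i<x_i<U_i$ for all $i\notin J$. The
reduced constraint matrix thus has nullity $\dim P$, and its rank is at most
$m$. Theorem~\ref{thm:main}(ii) applied to the reduced instance gives the
estimate. If all the vertices of $P$ are feasible, then $\sigma=\dim P$ and
$s'=0$.
\end{proof}

The last case covers all feasible continuous problems. It also covers feasible
binary problems with totally unimodular $A$ and integral $b$, such as
cardinality-constrained and semi-assignment problems.

\section{Instances attaining the worst-case rates}
\label{sec:sharp}

We now show that the exponents in Theorems~\ref{thm:eb} and~\ref{thm:main}
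cannot be improved. The lower bounds apply to arbitrary families of cuts.

\begin{theorem}
\label{thm:sharp}
Let $m\ge1$, $\sigma\ge1$ and $n\ge m+\sigma$ be integers, and let
$s=\min\{m,n-m-\sigma\}$. There is an instance of \eqref{eq:miqp} with these
parameters, with $\|Q\|\le1$, $\|q\|\le1$ and $\msdp=0$, for which the
following statements hold for every $\eps\in(0,1/2]$.
\begin{enumerate}[(i)]
\item If $\mu_\alpha\ge-\eps$, then $\alpha\ge\frac18(2\eps)^{-(2^{s+1}-1)}$.
\item If $s\ge1$, $\cD\subseteq\cD_\infty$ and $\mu(\cD)\ge-\eps$, then
$\sup_{d\in\cD}\|d\|_\infty\ge\frac14(2\eps)^{-(2^s-1)}$.
\end{enumerate}
If $s\ge1$, then $S_i=\{-1,1\}$ for all $i$, and \eqref{eq:eb} fails for this
instance when $2^{-s}$ is replaced by any larger exponent.
\end{theorem}

\begin{proof}
Let $(x,y)\in\cF$, $w\in\R^n$ and $X=xx^T+ww^T$. By \eqref{eq:id}, every
$d\in\cD_\alpha$ with $\alpha<\infty$ satisfies
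\begin{equation}
\label{eq:test}
f_d(x,y)\le\langle Q,X\rangle+q^Tx+d^T(\diag(X)-y)+\alpha\|Aw\|^2 .
\end{equation}
If $Aw=0$, the same inequality without its last term holds for every
$d\in\cD_\infty$. We will use it to show that, for all $t\in(0,1]$,
\begin{align}
\mu_\alpha&\le-t+4\alpha\,t^{2^{s+1}},\label{eq:lowa}\\
\mu(\cD)&\le-t+2R\,t^{2^s}
\qquad\text{if $s\ge1$ and }\cD\subseteq\cD_\infty\cap[-R,R]^n .\label{eq:lowd}
\end{align}
Statements (i) and (ii) then follow by taking $t=2\eps$.

\emph{The case $s=0$.}
Here $\sigma=n-m$. Minimize $-x_1x_n$ over $[-1,1]^n$ subject to
$x_1=\dots=x_m=0$. The SDP forces $X_{11}=0$, so $\msdp=0$. Take $x=0$,
$w=(t,0,\dots,0,1)$ and $y_i=w_i^2$. Then \eqref{eq:test} gives
$\mu_\alpha\le-t+\alpha t^2$, which implies \eqref{eq:lowa}.

\emph{The instance for $s\ge1$.}
Let $\nu=n-m-\sigma-s\ge0$. All variables take values in $\{-1,1\}$. The
essential ones are $z$ and $u_j^+,u_j^-$ for $j\in[s]$. To obtain the
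prescribed dimensions, we add variables $z_1,\dots,z_\nu$, variables
$z'_1,\dots,z'_{m-s}$, and $\sigma-1$ variables that occur neither in the
equalities nor in the objective. The total number of variables is $n$. Let
$h_j$ stand for the variable $z$ if $j$ is odd, and for the constant $1$ if $j$
is even. The instance is
\begin{subequations}
\label{eq:inst}
\begin{align}
\min\quad&-\tfrac12\,h_{s+1}(u_s^+-u_s^-)\\
\text{s.t.}\quad&u_1^++u_1^-+z_1+\dots+z_\nu=(2+\nu)\,h_1\label{eq:inst1}\\
&u_j^++u_j^-+(u_{j-1}^+-u_{j-1}^-)=2h_j,\qquad j=2,\dots,s\label{eq:inst2}\\
&z'_l=z,\qquad l=1,\dots,m-s.\label{eq:inst3}
\end{align}
\end{subequations}
Each of the $m$ equalities contains a variable that is absent from the earlier
ones, so $\rank A=m$. The objective satisfies the stated normalization.

A member of $\cY$ is the Gram matrix of unit vectors, one for the constant $1$
and one for each variable, that satisfy
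\eqref{eq:inst1}--\eqref{eq:inst3} as vector equations. A sum of $N$ unit
vectors equals $N$ times a unit vector only if all these vectors coincide.
Thus \eqref{eq:inst1} forces $u_1^\pm=z_l=z$, and induction with
\eqref{eq:inst2} forces $u_j^\pm=h_j$ for all $j$. The objective therefore
vanishes on $\cY$. The same argument applies to scalars. It shows that the
feasible points of \eqref{eq:inst} are parametrized affinely by $z$ and the
$\sigma-1$ unconstrained variables, whose signs are arbitrary. Hence the
feasible set has dimension $\sigma$, and $\msdp=0$.

\emph{Proof of \eqref{eq:lowa}.}
Define $t_s=t$ and $t_{j-1}=1-\sqrt{1-t_j^2}$ for $j=s,\dots,1$. Then
$0<t_{j-1}\le t_j^2$, so $t_0\le t_1^2\le t^{2^s}$. We specify $x$ and $w$ by
assigning a vector $(x_i,w_i)\in\R^2$ to each variable. The constant $1$
corresponds to $(1,0)$, so that the matrix \eqref{eq:Y} with $X=xx^T+ww^T$ is
the Gram matrix of these vectors. Assign $(0,1)$ to every variable other than
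the $u_j^\pm$. The vectors $\mathbf h_j$ corresponding to $h_j$ then alternate
between $(0,1)$ and $(1,0)$. To $u_j^\pm$, assign
\[
\mathbf u_j^\pm=(1-t_{j-1})\,\mathbf h_j\pm t_j\,\mathbf h_{j+1}.
\]
These are unit vectors, because $(1-t_{j-1})^2+t_j^2=1$. For $j\ge2$,
\[
\mathbf u_j^++\mathbf u_j^-+(\mathbf u_{j-1}^+-\mathbf u_{j-1}^-)
=2(1-t_{j-1})\,\mathbf h_j+2t_{j-1}\mathbf h_j=2\mathbf h_j .
\]
So \eqref{eq:inst2} and \eqref{eq:inst3} hold exactly, while the residual in
\eqref{eq:inst1} is $-2t_0\mathbf h_1=(0,-2t_0)$. This means that $Ax=b$ and
$\|Aw\|^2=4t_0^2$. With $y=\one$, we have $(x,y)\in\cF$ and $\diag(X)=y$.
Moreover,
\[
\langle Q,X\rangle+q^Tx
=-\tfrac12\,\mathbf h_{s+1}^T(\mathbf u_s^+-\mathbf u_s^-)=-t .
\]
Since the point $(x,y)$ does not depend on $d$, \eqref{eq:test} gives
\eqref{eq:lowa}.

\emph{Proof of \eqref{eq:lowd} and of the last assertion.}
Replace $\mathbf u_1^\pm$ by $\mathbf h_1\pm t_1\mathbf h_2$, and keep
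$y=\one$. This changes neither $x$ nor $\mathbf u_1^+-\mathbf u_1^-$, and it
removes the residual in \eqref{eq:inst1}. Now $Aw=0$, and the objective value
is still $-t$. The vector $\diag(X)-y$ has two entries equal to $t_1^2$, and
its other entries vanish. Inequality \eqref{eq:test} for $\cD_\infty$ gives
\eqref{eq:lowd}.

The new Gram matrix $Y$ is positive semidefinite, lies in $\Sy(V_0)$, and has
$r(Y)=2t_1^2\le2t^{2^s}$. The objective is $2$-Lipschitz and vanishes on $\cY$,
so $\dist(Y,\cY)\ge t/2$. Letting $t\to0$ excludes every exponent larger than
$2^{-s}$ in \eqref{eq:eb}.
\end{proof}

For $\alpha\ge1/8$, the choice $t=(8\alpha)^{-1/(2^{s+1}-1)}$ in
\eqref{eq:lowa} gives $\mu_\alpha\le-t/2$. Together with
Theorem~\ref{thm:main}, this shows that
\[
\msdp-\mu_\alpha=\Theta\bigl(\alpha^{-1/(2^{s+1}-1)}\bigr)
\]
for these instances. Taking $\sigma=1$, we see that $s=\min\{m,n-m-1\}$ gives
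the exact worst case for every pair $0<m<n$. Furthermore, by
Theorem~\ref{thm:sharp}(ii), no finite family of cuts attains $\msdp$ when
$s\ge1$. Theorem~\ref{thm:main}(iii) therefore does not extend to any positive
value of $s$. The lower bounds are also effective at a fixed accuracy.

\begin{example}
Take $n=2m+1$ and $\sigma=1$ in \eqref{eq:inst}, so that $s=m$. The entries of
$A$ and $b$ lie in $\{0,\pm1,\pm2\}$, each equality has at most five variables,
and the objective takes values in $[-1,1]$ on the cube. The SDP relaxation is
exact. Nevertheless, quadratic cuts give a bound within $1/4$ of the optimum
only if
\[
\alpha\ge2^{2^{m+1}-4}
\qquad\text{and}\qquad
\sup_{d\in\cD}\|d\|_\infty\ge2^{2^m-3}.
\]
For $n=23$, both numbers exceed the range of double precision arithmetic.
\end{example}

The bound on $d$ applies equally to quadratic convex reformulation~\cite{bep}.
Indeed, suppose that the objective becomes convex after we add
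$\sum_id_i(x_i^2-1)$ and any quadratic function that vanishes on
$\{x:Ax=b\}$. Then $d\in\cD_\infty$, and the continuous relaxation of the
reformulated problem has value $\mu(d)$.

\section{Conclusions}
\label{sec:concl}

The semi-infinite relaxation of Nohra, Raghunathan and Sahinidis is equivalent
to their SDP relaxation on every instance. When the SDP is feasible, one cut
with a finite penalty parameter reaches any prescribed accuracy. We determined
the exact worst-case growth of this parameter and of the coefficients of the
cut, as well as the optimal H\"older exponent of the underlying error bound.
The gap is $O(1/\alpha)$ for continuous problems and for binary problems with
integral constraint polytopes. In contrast, sparse binary problems can require
a parameter that is doubly exponential in the number of equalities. The
constants in our upper bounds depend on the constraint data and are not
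explicit. Our results concern the cuts that exist, and they do not bound the
number of iterations that a particular separation procedure needs to find them.

\begin{thebibliography}{99}

\bibitem{bep}
Billionnet, A., Elloumi, S., Plateau, M.-C.: Improving the performance of
standard solvers for quadratic 0-1 programs by a tight convex reformulation:
the QCR method. Discrete Appl. Math. \textbf{157}, 1185--1197 (2009)

\bibitem{borwein}
Borwein, J.M., Wolkowicz, H.: Regularizing the abstract convex program.
J. Math. Anal. Appl. \textbf{83}, 495--530 (1981)

\bibitem{bw}
Buchheim, C., Wiegele, A.: Semidefinite relaxations for non-convex quadratic
mixed-integer programming. Math. Program. \textbf{141}, 435--452 (2013)

\bibitem{dong}
Dong, H.: Relaxing nonconvex quadratic functions by multiple adaptive diagonal
perturbations. SIAM J. Optim. \textbf{26}, 1962--1985 (2016)

\bibitem{fr}
Faye, A., Roupin, F.: Partial Lagrangian relaxation for general quadratic
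programming. 4OR \textbf{5}, 75--88 (2007)

\bibitem{hoffman}
Hoffman, A.J.: On approximate solutions of systems of linear inequalities.
J. Res. Nat. Bur. Standards \textbf{49}, 263--265 (1952)

\bibitem{hu}
Hu, H.: Sharp singularity-degree bounds for equality-generated SDP-RLT
relaxations of binary programs. arXiv:2608.29945 (2026)

\bibitem{hx}
Hu, H., Xu, M.: Exact convex reformulations of binary quadratic programs from
facially reduced semidefinite relaxations. arXiv:2610.11154 (2026)

\bibitem{kkt}
Kim, S., Kojima, M., Toh, K.-C.: A Lagrangian--DNN relaxation: a fast method
for computing tight lower bounds for a class of quadratic optimization
problems. Math. Program. \textbf{156}, 161--187 (2016)

\bibitem{lmt}
Louren\c{c}o, B.F., Muramatsu, M., Tsuchiya, T.: Facial reduction and partial
polyhedrality. SIAM J. Optim. \textbf{28}, 2304--2326 (2018)

\bibitem{nrs}
Nohra, C.J., Raghunathan, A.U., Sahinidis, N.V.: SDP-quality bounds via convex
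quadratic relaxations for global optimization of mixed-integer quadratic
programs. arXiv:2106.13721 (2021)

\bibitem{od}
O'Donnell, R.: SOS is not obviously automatizable, even approximately. In:
8th Innovations in Theoretical Computer Science Conference (2017)

\bibitem{prw}
Poljak, S., Rendl, F., Wolkowicz, H.: A recipe for semidefinite relaxation for
(0,1)-quadratic programming. J. Global Optim. \textbf{7}, 51--73 (1995)

\bibitem{rw}
Raghavendra, P., Weitz, B.: On the bit complexity of sum-of-squares proofs.
arXiv:1702.05139 (2017)

\bibitem{sion}
Sion, M.: On general minimax theorems. Pacific J. Math. \textbf{8}, 171--176
(1958)

\bibitem{sturm}
Sturm, J.F.: Error bounds for linear matrix inequalities. SIAM J. Optim.
\textbf{10}, 1228--1248 (2000)

\end{thebibliography}

\end{document}
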